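# Bracket Depth Sets the Worst-Case Safety Margin of Regular Driftless Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A safeguard for a learning robot must prevent violations and bring the robot away from its constraints in finite time. This is hard at singular states, where no input improves safety to first order. We solve the problem for smooth, reversible, driftless robots given by a simulator. We allow inertia, sampling, small disturbances, and any number of slowly moving constraints that share a direction of retreat.

Suppose that Lie brackets of *nesting depth* $k\ge1$ span the configuration space uniformly, and let $\nu$ bound the disturbance and the speed of the constraints. With velocity inputs and negligible sampling time, our safeguard needs a margin $O(\nu^{1/k})$, or $O(\nu^{2/k})$ for one smooth constraint. For regular robots, whose input fields are independent and whose bracket spans have constant rank, no controller does better on worst-case constraints when $k$ is minimal. The bounds also match for the recovery time, and in their dependence on the sampling time and the acceleration limit.

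Classical estimates have the degree of nonholonomy in place of $k+1$, and it can be exponentially larger. For a tractor with $q$ trailers, the exponent drops from a Fibonacci number to $q+2$. Finally, for independent velocity inputs in continuous time without disturbances, we show that every smooth safety index with a compact band free of critical points can be dissipated monotonically if and only if brackets of depth one suffice.

## 1 Introduction

Reinforcement learning needs exploration, and exploration can break hard constraints. Energy function-based safeguards address this by keeping a safety index from increasing [1, 2]. They aim at two properties: the robot never violates a constraint, and it returns to a comfortably safe region in finite time.

Zhao, Li and Liu [3] showed that such a safeguard can work from a black-box simulator. Their implicit safe set algorithm (ISSA) has a design rule that accounts for the sampling time. It also has a *convergence trigger* for singular states, where the guaranteed decrease of the index vanishes. Both are specific to a planar robot with one critical obstacle at a time. Other robots, model error and several active constraints are left for future work.

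Singular states arise for every nonholonomic robot, since a constraint can push in a direction that no input produces. This raises three questions:

1. Is there a black-box trigger that works for all such robots?
2. How much margin and how much time does it need?
3. When can it work without ever raising the index?

We answer these questions for reversible driftless robots, which may have inertia and a small disturbance. The usual measure of difficulty for such robots is the degree of nonholonomy $s$, the *length* of the brackets needed to span the space. We find that the cost of safety is governed by their *depth* $k$. For example, $[[X_1,X_2],[X_3,X_4]]$ has length four and depth two. In general $\log_2 s\le k\le s-1$.

Our contributions are the following.

- We give a margin design rule and a black-box safeguard. Started from rest, it has zero violations and recovers in finite time, for any number of slowly moving constraints with a common direction of retreat (Theorem 1).
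- For every regular robot, the margin and the recovery time are optimal up to constants on worst-case constraints, even among controllers that know the model (Theorem 2).
- For every undisturbed regular robot and every $C^2$ path that it cannot drive exactly, we determine the order of the time needed to follow the path within distance $\varepsilon$ (Theorem 3).
- For independent velocity inputs in continuous time without disturbances, a monotone trigger exists for all regular indices exactly when depth one suffices (Theorem 4).

Section 2 formulates the problem and Section 3 reviews earlier work. Sections 4 and 5 present and analyze the safeguard. Section 6 proves the lower bounds, Section 7 treats narrow passages and monotone triggers, and Section 8 gives examples.

## 2 Problem Formulation

**Dynamics.** The configuration $x\in\mathbb R^n$ satisfies

$$\dot x=\sum_{i=1}^m u_iX_i(x)+w,\qquad |u|\le1,\quad |w|\le\nu. \tag{1}$$

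The fields $X_i$ are smooth, and they and all their derivatives are bounded. The disturbance $w$ is unknown. Let $X_{\max}$ bound the norm of the matrix $(X_1,\dots,X_m)$.

There is an acceleration limit $a\in[1,\infty]$. If $a=\infty$, the input is the velocity $u$. Otherwise the input is $\dot u$, with $|\dot u|\le a$. The input is held constant on sampling periods of length $dt\in[0,1]$, and is any measurable function if $dt=0$. The robot is *at rest* at a sampling instant if $u=0$ or $a=\infty$. The natural duration of a move of size $r$ is

$$\tau(r)=r+\sqrt{r/a}+dt. \tag{2}$$

The safeguard does not know the fields. It can query a simulator for the undisturbed state after one period, from any state and with any input. If $dt=0$, the query also specifies a duration. Planning time is not counted.

**Brackets.** A formal bracket $b$ is an index $i$, of depth $0$, or a pair $[b',b'']$, whose depth is one more than the larger depth of its entries. Its vector field $V_b$ is $X_i$ or $[V_{b'},V_{b''}]$, where $[V,W]=DW\,V-DV\,W$. The spaces

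$$D^j(x)=\operatorname{span}\{V_b(x):b\text{ has depth at most }j\}$$

form the derived flag. A robot is *regular of depth $k$* if the $X_i$ are everywhere independent, each $D^j$ has constant rank, and $D^{k-1}\ne D^k=\mathbb R^n$. Throughout, $k\ge1$. Theorem 1 does not require regularity.

**Safety Specification.** The user supplies a *clearance* $h_t(x)$, which is $-\phi_0$ in the notation of [3]. With several constraints it is the minimum of their clearances. Safety means $h_t(x(t))\ge0$ at all times, including between samples. The safeguard sees the current state and the current function $h_t$, but not its future. Fix a target $\bar h\in(0,1/2]$, and call $\{0\le h_t\le\bar h\}$ the *band*.

**Assumption 1 (Constraints of order $p$).** Each $h_t$ is $L$-Lipschitz, and $|h_t(x)-h_{t'}(x)|\le\nu|t-t'|$. This is the case $p=1$. In the case $p=2$, each $h_t$ is also $C^2$, with Hessian norm at most $L$, within distance $\kappa>0$ of the band.

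**Assumption 2 (Retreat at depth $k$).** There is a finite family $\mathcal B$ of brackets of depth at most $k$ with the following property. For each $t$ and each $x$ in the band, some $c\in[-1,1]^{\mathcal B}$ satisfies

$$h_t\Big(x+r\sum_{b}c_bV_b(x)\Big)\ge h_t(x)+\kappa r\qquad(0\le r\le\kappa).$$

One may take $\mathcal B$ to contain all brackets of depth at most $k$. If these span $\mathbb R^n$ uniformly, Assumption 2 asks only that some direction relieve all nearly active constraints. The robot need not be able to drive in that direction. The assumption excludes obstacles that close in from exactly opposite sides, but it does not limit their number.

## 3 Related Work

**Safe Control.** Recent barrier constructions for nonholonomic robots prove feasibility for particular planar vehicles and one moving obstacle [4, 5]. Other recent filters use only a simulator [6, 7]. Our question is how large the margin must be for a general driftless robot.

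For state constraints, Soner's inward pointing condition [8] rules out singular states. Colombo, Khalil and Rampazzo [9] replace it by a condition on first brackets together with a curvature assumption. Motta and Rampazzo [10] use brackets in Lyapunov inequalities.

Balogh and Monti [11] study which boundary points can be reached from inside a domain of the Heisenberg group. Monti and Morbidelli [12] prove strong accessibility properties for $C^{1,1}$ domains in groups of step two, and need a further condition in step three. These are the closest precedents for Theorem 4.

**Nonholonomic Motion Planning.** The number of maneuvers needed at clearance $\varepsilon$ is classically bounded by $O(\varepsilon^{-s})$, using the ball–box theorem [13, 14]. Oscillatory inputs [15] and transverse functions [16] also use scalings based on bracket length. Jean [17] and Gauthier and Zakalyukin [18] obtain sharp estimates when the tolerance is measured in the sub-Riemannian distance.

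A physical clearance is Euclidean, and a Euclidean tube is much larger than a sub-Riemannian one. We use this extra room to replace $s$ by $k+1$, and show that no further gain is possible for regular robots. We have not found this exponent in the literature.

Our tools have classical origins. Commutators of flows come from the Chow–Rashevskii theorem, and recursive commutators of comparable size also appear in the Solovay–Kitaev algorithm [19]. Lemma 3 is an analogue of the relation between bracket type and order of contact due to Bloom and Graham [20].

## 4 A Safeguard Based on Nested Maneuvers

The safeguard has two parts.

- **Offline:** choose the margin by the design rule below.
- **Online:** let the nominal policy act while the clearance is large, and run nested maneuvers otherwise.

### 4.1 Margin Design Rule

Define the *recovery speed* at clearance $h$ by

$$v(h)=\frac{r^{k+1}}{\tau(r)},\qquad r=h^{1/p}. \tag{3}$$

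Since $\tau(r)$ increases and $\tau(r)/r$ does not, $v$ is increasing and $v(2h)\le2^{k+1}v(h)$.

**Design rule.** Choose the margin $\varepsilon$ so that $\nu\le c\,v(\varepsilon)$, with $c$ as in Theorem 1. For small $\nu$, the least such margin has order

$$\max\Big\{\nu^{1/k},\ (\nu^2/a)^{1/(2k+1)},\ (\nu\,dt)^{1/(k+1)}\Big\}^{p}. \tag{4}$$

### 4.2 Understanding the Design Rule

At clearance $h$, a robot in a corner has room for moves of size $r=h$. A robot moving tangentially to one smooth constraint has room for $r=\sqrt h$.

Loops of size $r$ in two available directions produce their bracket, with a slowdown of order $1/r$. The new direction can then be used in loops of the *same* size $r$. Each level of nesting therefore costs one factor of $r$, however many fields the bracket contains.

For $a=\infty$ and $dt=0$, Theorems 1 and 2 give the following worst-case orders for regular robots.

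| Depth | Margin, $p=2$ | Margin, $p=1$ | Recovery time, $p=2$ | Recovery time, $p=1$ |
|---|---|---|---|---|
| $1$ (unicycle) | $\nu^2$ | $\nu$ | $1$ | $\log(1/\varepsilon)$ |
| $2$ (one trailer) | $\nu$ | $\nu^{1/2}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ |
| $k\ge3$ | $\nu^{2/k}$ | $\nu^{1/k}$ | $\varepsilon^{1-k/2}$ | $\varepsilon^{1-k}$ |

### 4.3 Nested Maneuvers

Fix an integer $N$ and put $r=1/N$. A *letter* $(i,\sigma)$, with $|\sigma|\le r$, is the flow of $X_i$ for parameter $\sigma$. A *word* is a sequence of letters, executed from left to right. Its *reverse* $\bar A$ has the letters in the opposite order and with opposite signs, so it induces the inverse map.

For $c\in[-1,1]$, define

$$W(i,c)=(i,cr),\qquad W([b',b''],c)=(A\,B\,\bar A\,\bar B)^N, \tag{5}$$

where $A=W(b',c)$ and $B=W(b'',1)$. We call $AB\bar A\bar B$ a *block*. These words do not depend on the dynamics.

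### 4.4 The Algorithm

**Algorithm 1** (tuning constants $\delta$ and $K$). Repeat the following cycle. The robot is at rest at $x$, and $h$ is the current clearance function.

1. If $h(x)\ge\bar h$, let the nominal policy act. Brake early enough to be at rest again after a duration $T\ge\bar h$ and a length $\ell=\int|u|$ satisfying
$$LX_{\max}\ell+(1+L)\nu T\le h(x)-\bar h/2.$$
This ends the cycle.
2. Otherwise set $N=\lceil 1/(\delta\,h(x)^{1/p})\rceil$ and $r=1/N$.
3. If $p=1$, simulate each $W(b,1)$ from $x$ and record its displacement $d_b$. Choose $c\in[-1,1]^{\mathcal B}$ maximizing $h(x+\sum_bc_bd_b)$. Execute the words $W(b,c_b)$ one after another.
4. If $p=2$, simulate all $W(b,1)$ from $x$ in parallel, letter by letter. Stop when some prefix has changed $h$ by at least $Kr^2$ in absolute value. Execute that prefix if $h$ increased, and its reverse if $h$ decreased.

All letters in a cycle are given the same duration. When $dt>0$, a recovery cycle therefore uses at most $|\mathcal B|$ simulator calls per sampling period executed. No derivative of the dynamics is computed.

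## 5 Theoretical Results for the Safeguard

**Theorem 1 (Zero Violation and Finite Time Convergence).** Let Assumptions 1 and 2 hold. There are constants $\delta,K,c,C>0$, depending only on the fields, $\mathcal B$, $k$, $L$, $\kappa$ and $\bar h$, with the following property.

Suppose that the robot starts at rest with clearance at least $\varepsilon\in(0,\bar h/2]$, and that $\nu\le c\,v(\varepsilon)$. Then, for every nominal policy and every disturbance, Algorithm 1 keeps the clearance at least $\varepsilon/2$ forever. The clearance reaches $\bar h$ within time

$$C\int_\varepsilon^1\frac{dh}{v(h)}.$$

The proof uses two propositions. The first describes the maneuvers. The second shows that each recovery cycle increases the clearance by a fixed factor.

### 5.1 Accuracy of the Maneuvers

For maps on $\mathbb R^n$, the notation $O(r^\alpha)$ means that each derivative, including the one of order zero, is bounded by a constant times $r^\alpha$. The constants are uniform in $x$, in $c$, and in sufficiently small $r=1/N$.

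**Proposition 1.** Let $b$ have depth $d$.

(a) $W(b,c)$ has at most $(4N)^d$ letters and induces the map $\mathrm{id}+crV_b+O(r^2)$.

(b) Every prefix, even one ending inside a letter, induces a map $\mathrm{id}+O(r)$.

(c) If $d\ge1$, the first $q\le N$ blocks have at most $4q(4N)^{d-1}$ letters and induce $\mathrm{id}+qcr^2V_b+O(qr^3)$.

#### 5.1.1 Preliminary Results

**Lemma 1.** Let $\Phi=\mathrm{id}+F$ and $\Psi=\mathrm{id}+G$, with $F,G=O(r)$. Let $V,W,Z$ be $O(1)$.

(i) $\Phi\Psi=\mathrm{id}+F+G+O(r^2)$ and $\Phi^{-1}=\mathrm{id}-F+O(r^2)$.

(ii) If $F=rV+O(r^2)$ and $G=rW+O(r^2)$, then $\Psi^{-1}\Phi^{-1}\Psi\Phi=\mathrm{id}+r^2[V,W]+O(r^3)$.

(iii) If $\Gamma=\mathrm{id}+r^2Z+O(r^3)$, then $\Gamma^q=\mathrm{id}+qr^2Z+O(qr^3)$ for $q\le N$.

*Proof.* Part (i) follows from Taylor's formula and the inverse function theorem, since $\|DF\|\le1/2$ for small $r$.

For (ii), Taylor's formula gives

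$$\Psi\Phi=\mathrm{id}+F+G+DG\,F+O(r^3),\qquad \Phi\Psi=\mathrm{id}+F+G+DF\,G+O(r^3).$$

Hence $\Psi\Phi=\Phi\Psi+r^2[V,W]+O(r^3)$. Compose on the left with $(\Phi\Psi)^{-1}$, whose derivative is $I+O(r)$.

For (iii), put $E=\Gamma-\mathrm{id}=O(r^2)$. The chain rule and induction on $l\ge1$ give

$$\|D^l\Gamma^{i+1}\|\le(1+Cr^2)\|D^l\Gamma^i\|+C_lr^2.$$

Since $Nr^2\le1$, these derivatives are bounded uniformly for $i\le N$. The identity $\Gamma^q=\mathrm{id}+\sum_{i<q}E\circ\Gamma^i$ then gives $\Gamma^q=\mathrm{id}+O(r)$. Therefore $E\circ\Gamma^i=r^2Z+O(r^3)$, and summing proves the claim. ∎

#### 5.1.2 Proof of Proposition 1

We use induction on the depth. The claims hold for a single letter, and the letter counts follow from (5).

By Lemma 1(ii), one block induces $\Gamma=\mathrm{id}+cr^2V_b+O(r^3)$. Lemma 1(iii) gives (c), and the choice $q=N$ gives (a).

For (b), a prefix consists of some whole blocks, at most three of the words $A,B,\bar A,\bar B$, and a prefix of one of these four words. If $A$ induces $\Phi$, a prefix of $\bar A$ induces $\Theta\Phi^{-1}$ for some prefix map $\Theta$ of $A$. The same holds for $\bar B$. The whole prefix is thus a composition of boundedly many maps $\mathrm{id}+O(r)$, one of which is $\Gamma^q$. ∎

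### 5.2 Progress in One Cycle

**Proposition 2.** For suitable $\delta$ and $K$, there are $c_1\in(0,1/4]$ and $c,C_1>0$ with the following property. Suppose that a cycle starts at clearance $\eta\in(0,\bar h)$ and that $\nu\le c\,v(\eta)$. Then the cycle lasts at most $C_1\eta/v(\eta)$. The clearance stays at least $\eta/2$ and ends at least $(1+c_1)\eta$.

#### 5.2.1 Preliminary Results

**Lemma 2.** Each letter can be executed from rest to rest in a common duration of at most $2\tau(r)$. If $\Theta_t$ is the undisturbed map at time $t$ of a recovery cycle started at $x$, and $r$ is small, then $|x(t)-\Theta_t(x)|\le4\nu t$.

*Proof.* Let $\theta$ be $\max\{r,\sqrt{r/a}\}$, rounded up to a multiple of $dt$ if $dt>0$. Then $\theta\le\tau(r)$. To execute $(i,\sigma)$ when $a=\infty$, hold $u_i=\sigma/\theta$ for time $\theta$. When $a<\infty$, hold $\dot u_i=\sigma/\theta^2$ for time $\theta$, and then its negative for time $\theta$. The velocity and acceleration limits are respected.

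By Proposition 1(b) and Lemma 1(i), $\|D\Theta_t-I\|\le1/2$. Write $x(t)=\Theta_t(y(t))$. Then $\dot y=(D\Theta_t)^{-1}w$, so $|y(t)-x|\le2\nu t$. The bound follows because $\Theta_t$ is $2$-Lipschitz. ∎

#### 5.2.2 Proof of Proposition 2

We first freeze $h$ and set $w=0$. Note that $\delta\eta^{1/p}/2\le r\le\delta\eta^{1/p}$.

**Case 1: $p=1$.** Proposition 1 gives $d_b=rV_b(x)+O(r^2)$. By Assumption 2, the maximum in step 3 is at least $\eta+\kappa r-Cr^2$. The executed word ends at $x+\sum_bc_bd_b+O(r^2)$ and stays within $Cr$ of $x$.

For small $\delta$, the clearance therefore stays at least $3\eta/4$ and gains at least $\kappa r/2\ge\kappa\delta\eta/4$. The duration is at most

$$2|\mathcal B|(4N)^k\tau(r)\le C_1\eta^{-k}\tau(\eta)=C_1\eta/v(\eta).$$

**Case 2: $p=2$.** Let $\Theta_i$ be the map induced by the first $i$ letters of a maneuver, and put $\Delta_i=h(\Theta_ix)-\eta$. There is a constant $C_0$, independent of small $\delta$, with two properties.

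First, along any letter, $h$ is at least the smaller of its two endpoint values minus $C_0r^2$. This holds because its second derivative along the flow is bounded.

Second, Lemma 1(i) and Taylor's formula for $h$ at $x$ give

$$\big|h(\Theta_i\Theta_j^{-1}x)-\eta-(\Delta_i-\Delta_j)\big|\le C_0r^2. \tag{6}$$

Take $K=C_0+1$, and suppose that step 4 stops after $j$ letters. Then $|\Delta_i|<Kr^2\le|\Delta_j|$ for $i<j$.

- If $\Delta_j>0$, the prefix keeps $h\ge\eta-2Kr^2$ and gains at least $r^2$.
- If $\Delta_j<0$, the reverse word visits $\Theta_i\Theta_j^{-1}x$ for $i=j,\dots,0$. Since $\Delta_i\ge\Delta_j$, (6) shows that it too keeps $h\ge\eta-2Kr^2$. It gains at least $-\Delta_j-C_0r^2\ge r^2$.

If $8K\delta^2\le1$, the clearance stays at least $3\eta/4$ and gains at least $\delta^2\eta/4$.

It remains to bound $j$. Assumption 2 gives a bracket with $|\nabla h(x)\cdot V_b(x)|\ge\kappa'=\kappa/|\mathcal B|$. If it has depth zero, its single letter changes $h$ by at least $\kappa'r-Cr^2\ge Kr^2$. Otherwise put $q=\lceil2K/\kappa'\rceil$. By Proposition 1(c), the first $q$ blocks change $h$ by at least $2Kr^2-Cr^3\ge Kr^2$. Both estimates hold for small $\delta$.

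Hence $j\le4q(4N)^{k-1}$, and the duration is at most

$$C_1\eta^{(1-k)/2}\tau(\sqrt\eta)=C_1\eta/v(\eta).$$

**Disturbances and moving constraints.** In both cases the planned gain is at least $2c_1\eta$ for some $c_1\in(0,1/4]$. By Lemma 2 and Assumption 1, the actual clearance differs from the planned one by at most $(1+4L)\nu C_1\eta/v(\eta)$. This is at most $c_1\eta$ if $c\le c_1/((1+4L)C_1)$. ∎

### 5.3 Proof of Theorem 1

Step 1 is always possible when $c$ is small. The robot can wait for an admissible duration $T$ with $\bar h\le T\le\bar h+dt\le\tau(\bar h^{1/p})$. Then

$$\nu T\le c\,v(\bar h)\,\tau(\bar h^{1/p})\le c\bar h.$$

Step 1 keeps the clearance at least $\bar h/2\ge\varepsilon$. By Proposition 2 and induction, every cycle starts with clearance at least $\varepsilon$, and the clearance never falls below $\varepsilon/2$.

Let $\eta_0,\eta_1,\dots<\bar h$ be the starting clearances of consecutive recovery cycles. The intervals $[\eta_i,(1+c_1)\eta_i)$ are disjoint and lie in $[\varepsilon,1]$. Moreover,

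$$\frac{\eta_i}{v(\eta_i)}\le\frac{2^{k+1}}{c_1}\int_{\eta_i}^{(1+c_1)\eta_i}\frac{dh}{v(h)}.$$

Summing gives the time bound. Each run of recovery cycles is finite and each nominal cycle lasts at least $\bar h$, so the motion is defined for all time. ∎

## 6 Theoretical Limits for All Safeguards

**Theorem 2 (Optimality of the Design Rule).** Let the robot be regular of depth $k$, and let $p\in\{1,2\}$. There are constants $L,\kappa,\bar h,c,C>0$, depending only on the fields, with the following property.

For each $\varepsilon\in(0,\bar h/8]$ and $\nu\ge0$, there are constraints satisfying Assumptions 1 and 2 and an initial state of clearance $\varepsilon$ such that, with $w=0$:

(a) if $\nu\ge C\,v(\varepsilon)$, every admissible trajectory violates the constraints;

(b) every safe trajectory needs time at least $c\int_\varepsilon^1dh/v(h)$ to reach clearance $\bar h$.

The safe set is a Euclidean ball for $p=2$ and a pyramid with $2n-1$ facets for $p=1$.

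We construct a function that all inputs leave unchanged to order $k$. We then bound the length that the robot can travel inside a small ball. Together these facts bound the time needed to double the clearance.

### 6.1 Preliminary Results

**Lemma 3 (Order of contact).** Let $j\ge1$. Suppose that $D^0,\dots,D^{j-2}$ have constant rank near $x^*$, and let $e$ be a unit vector orthogonal to $D^{j-1}(x^*)$. Then there is a polynomial $z$ such that, near $x^*$,

$$|z(x)-e\cdot(x-x^*)|\le B|x-x^*|^2,\qquad |(X_1z,\dots,X_mz)(x)|\le B|x-x^*|^j. \tag{7}$$

The constant $B$ and the radius of the neighborhood can be chosen locally uniformly in $x^*$ and $e$.

*Proof.* Put $x^*=0$. For $l=1,\dots,j$, we construct $z_l$ with linear part $e\cdot x$ such that $V_bz_l$ vanishes to order $l$ at $0$ for every bracket of depth at most $j-l$. The function $z_1=e\cdot x$ works.

Suppose that $z_l$ is given, with $l<j$. Choose a local frame $Y_1,\dots,Y_d$ of $D^{j-l-1}$ among the brackets of depth at most $j-l-1$. Use linear coordinates in which $Y_\alpha(0)=\partial_\alpha$. Let $P_\alpha$ be the degree-$l$ Taylor term of $Y_\alpha z_l$. There are no lower terms.

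The bracket $[Y_\alpha,Y_\beta]$ has depth at most $j-l$. Hence $Y_\alpha Y_\beta z_l-Y_\beta Y_\alpha z_l$ vanishes to order $l$. Its term of degree $l-1$ is $\partial_\alpha P_\beta-\partial_\beta P_\alpha$, which must therefore be zero. By the Poincaré lemma,

$$Q(x)=\int_0^1\sum_{\alpha\le d}x_\alpha P_\alpha(\lambda x_1,\dots,\lambda x_d,x_{d+1},\dots,x_n)\,d\lambda$$

satisfies $\partial_\alpha Q=P_\alpha$ for $\alpha\le d$. It is homogeneous of degree $l+1\ge2$.

Set $z_{l+1}=z_l-Q$. Then each $Y_\alpha z_{l+1}$ vanishes to order $l+1$. The same holds for every bracket of depth at most $j-l-1$, since it is a smooth combination of the $Y_\alpha$.

Take $z=z_j$. Its coefficients are bounded in terms of the derivatives of the fields and the conditioning of the frames, which gives the uniformity. ∎

**Lemma 4 (Length in a small ball).** Suppose that the $X_i(x^*)$ are independent. There are $R_0\le1$ and $C_2$, locally uniform in $x^*$, with the following property. An undisturbed trajectory that stays within $R\le R_0$ of $x^*$ for a duration $T$ satisfies

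$$\int|u|\le C_2R\Big(\frac{T}{\tau(R)}+1\Big).$$

*Proof.* For a time interval $I$, put $\ell=\int_I|u|$ and $\omega=\max_{t,t'\in I}|\int_t^{t'}u|$. Freezing the fields at $x^*$ and using their independence gives $\omega\le C(R+R\ell)$. Consequently, for small $R_0$,

$$\ell\le4\omega+R\quad\Longrightarrow\quad\ell\le C'R. \tag{8}$$

One of the three terms in (2) is at least $\tau(R)/3$.

**Case 1: the term $R$.** The claim follows from $|u|\le1$.

**Case 2: the term $\theta=\sqrt{R/a}$.** Split time into at most $T/\theta+1$ intervals of duration at most $\theta$. On each, $u$ differs from its mean by at most $a\theta$. Thus $\ell\le\omega+a\theta^2=\omega+R$, and (8) applies.

**Case 3: the term $dt$.** Split time at the sampling instants into at most $T/dt+2$ intervals. On each interval $I$, the velocity is affine in time. Its means over the two halves have norm at most $2\omega/|I|$, so $|u|\le4\omega/|I|$ throughout $I$. Again (8) applies. ∎

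### 6.2 The Time Needed to Double the Clearance

Fix a point, taken as the origin, and a unit vector $e\perp D^{k-1}(0)$. Apply Lemma 3 with $j=k$, and shrink $R_0$ so that (7) holds for $|x|\le R_0$. Choose $\rho>0$ with

$$3\sqrt n\,\rho\le R_0,\qquad 6nB\rho\le1,\qquad 16BC_2\rho\le1.$$

Let $x_\perp$ denote the coordinates of $x$ in an orthonormal basis of $e^\perp$. Define

$$\psi(x)=\begin{cases}\max\{e\cdot x+|x_\perp|_\infty,\ -e\cdot x-\rho\},&p=1,\\[2pt] e\cdot x+|x|^2/(2\rho),&p=2.\end{cases}$$

In both cases $\psi$ is convex, $\psi(0)=0$ and $\min\psi=-\rho/2$. The set $\{\psi\le\rho\}$ lies within $3\sqrt n\rho$ of the origin.

**Proposition 3.** There are $\bar h\le\rho/8$ and $c_2>0$ with the following property. Let $0\le\varepsilon\le\bar h/8$, and let an undisturbed trajectory start at $0$ and remain in $\{\psi\le\varepsilon\}$. Put

$$H(t)=\varepsilon+\max_{t'\le t}|z(x(t'))|.$$

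Then $\varepsilon-\psi(x(t))\le2H(t)$. For $\eta>0$ with $\varepsilon\le\eta\le\bar h/2$, the function $H$ needs time at least $c_2\eta/v(\eta)$ to grow from $\eta$ to $2\eta$.

*Proof.* For $p=2$, (7) gives $\psi\ge z+|x|^2/(4\rho)$. Hence $|x|\le2\sqrt{\rho H}$ and $\varepsilon-\psi\le H$.

For $p=1$, the constraint gives $|x_\perp|_\infty\le\varepsilon+|e\cdot x|$, so

$$|x|\le\sqrt n\,(\varepsilon+|e\cdot x|)\le\sqrt n\,(H+B|x|^2).$$

The choice of $\rho$ ensures $\sqrt nB|x|\le1/2$. Thus $|x|\le2\sqrt nH$ and $B|x|^2\le H$. It follows that $\varepsilon-\psi\le\varepsilon-e\cdot x\le2H$.

While $H\le2\eta$, the trajectory therefore stays in a ball of radius

$$R=4\sqrt n\,\eta\quad(p=1),\qquad R=\sqrt{8\rho\eta}\quad(p=2).$$

For small $\bar h$, we have $R\le R_0$ and $BC_2R^{k+1}\le BC_2R^2\le\eta/2$ in both cases.

Suppose that $H$ grows from $\eta$ to $2\eta$ in time $T$. Then $z$ changes by at least $\eta$, so (7) and Lemma 4 give

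$$\eta\le BR^k\int|u|\le BC_2R^{k+1}\frac{T}{\tau(R)}+\frac\eta2.$$

Since $R$ is a fixed multiple of $\eta^{1/p}$, this yields $T\ge c_2\eta/v(\eta)$. ∎

This proof uses only the hypotheses of Lemmas 3 and 4. It does not use $D^k=\mathbb R^n$.

### 6.3 Proof of Theorem 2

Start the robot at $0$ and set

$$h_t(x)=\varepsilon-\min\{\nu t,5\varepsilon\}-\psi(x).$$

For $p=2$, smoothly cap $\psi$ above the level $\rho$. This changes no safe set, and Assumption 1 now holds.

On the band, $\psi\ge-4\varepsilon-\bar h\ge-\rho/4$. By convexity, moving toward the minimizer of $\psi$ increases $h_t$ at a uniformly positive rate. Brackets of depth at most $k$ span $\mathbb R^n$ uniformly on the compact set $\{\psi\le\rho\}$. Hence Assumption 2 holds.

For (a), suppose that $\nu\ge5v(\varepsilon)/c_2$ and that a trajectory is safe up to time $t=5\varepsilon/\nu$. Since $t\le c_2\varepsilon/v(\varepsilon)$, Proposition 3 gives $H(t)\le2\varepsilon$. The clearance at time $t$ is then at most $4\varepsilon-5\varepsilon<0$, a contradiction.

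For (b), clearance $\bar h$ requires $H\ge\bar h/2$. Sum Proposition 3 over the values $\eta=2^i\varepsilon$, $i\ge0$, with $2\eta\le\bar h/2$. Since $v$ increases, the total is at least $c_2\int_\varepsilon^{\bar h/4}dh/v(h)$. On $[\bar h/8,1]$, the function $v$ lies between positive constants independent of $a$ and $dt$. We may therefore raise the upper limit to $1$ at the cost of a constant factor. ∎

## 7 Narrow Passages and Monotone Triggers

In this section $\nu=0$.

### 7.1 Following a Path

Theorem 2 concerns worst-case constraints. The next result is sharp for each individual path. A trajectory *follows $\gamma$ within $\varepsilon$* if it starts at rest at the initial point of $\gamma$ and satisfies $|x(t)-\gamma(\lambda(t))|\le\varepsilon$, for some continuous nondecreasing map $\lambda$ onto the parameter interval.

**Theorem 3 (Cost of a Narrow Passage).** Let the robot be regular, and let $\gamma$ be a $C^2$ path on a compact interval. Let $j$ be the least integer such that $\gamma'\in D^j(\gamma)$ everywhere, and suppose that $j\ge1$. As $\varepsilon\to0$, the least time needed to follow $\gamma$ within $\varepsilon$ is

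$$\Theta\big(\tau(\varepsilon)\,\varepsilon^{-(j+1)}\big).$$

The constants depend only on the fields and on $\gamma$.

*Proof.* **Upper bound.** By constant rank, $\gamma'=\sum_bc_bV_b(\gamma)$ with bounded coefficients, where $b$ ranges over brackets of depth at most $j$. Rescale the parameter to $[0,S]$, with $S$ an integer, so that $|c_b|\le1$.

In stage $i=0,\dots,SN-1$, execute all the words $W(b,c_b(ir))$. With $Z_i=\sum_bc_b(ir)V_b$, Proposition 1 and Taylor's formula give

$$x_{i+1}=x_i+rZ_i(x_i)+O(r^2),\qquad \gamma((i+1)r)=\gamma(ir)+rZ_i(\gamma(ir))+O(r^2).$$

The discrete Gronwall inequality yields $|x_i-\gamma(ir)|\le Cr$. Each stage also stays within $Cr$ of $x_i$. Take $r$ to be a small multiple of $\varepsilon$. There are $O(N^{j+1})$ letters, each lasting at most $2\tau(r)$.

**Lower bound.** On some subinterval, $\gamma'$ has distance at least $\beta>0$ from $D^{j-1}$. Choose $\Omega(1/\varepsilon)$ parameters $\lambda_i$ there, spaced by $4\varepsilon/\beta$. At $\gamma(\lambda_i)$, apply Lemma 3 with $e$ along the component of $\gamma'(\lambda_i)$ orthogonal to $D^{j-1}$.

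While $\lambda(t)$ passes from $\lambda_i$ to $\lambda_{i+1}$, the robot stays within $R=C\varepsilon$ of $\gamma(\lambda_i)$. The corresponding function $z$ increases by at least $4\varepsilon-2\varepsilon-O(\varepsilon^2)\ge\varepsilon$. If this takes time $T_i$, then

$$\varepsilon\le BC_2R^{j+1}\big(T_i/\tau(R)+1\big).$$

Since $j\ge1$, this gives $T_i\ge c\,\tau(\varepsilon)\varepsilon^{-j}$ for small $\varepsilon$. Sum over $i$. ∎

### 7.2 Convergence Without Raising the Index

Algorithm 1 gives up some clearance before gaining more. An energy function-based safeguard forbids this. Call a smooth index $\phi$, with a level $\bar\phi>0$, *regular* if $\{0\le\phi\le\bar\phi\}$ is compact and contains no critical point.

**Theorem 4 (Monotone Convergence).** Let $a=\infty$ and $dt=0$, and let the $X_i$ be everywhere independent. The following are equivalent.

(i) $D^1(x)=\mathbb R^n$ for every $x$.

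(ii) For every regular index, each state in $\{0\le\phi\le\bar\phi\}$ can be steered to $\{\phi\le0\}$ in finite time with $\phi$ nonincreasing.

*Proof.* **(i) implies (ii).** We show that each point $x^*$ of $\{0\le\phi\le\bar\phi\}$ has a neighborhood from which $\phi$ can be lowered monotonically by a fixed amount in a fixed time. A finite subcover and finitely many repetitions then prove (ii). Since speeds are bounded, any estimate valid near $x^*$ remains valid for a fixed time along trajectories that start in a smaller neighborhood.

If some $X_i\phi(x^*)\ne0$, a constant input suffices. Otherwise (i) gives, after relabeling, $[X_1,X_2]\phi(x^*)\ne0$. Use only these two inputs, and put $g=(X_1\phi,X_2\phi)$. Then

$$\dot\phi=g\cdot u,\qquad \dot g=M(x)u,\qquad M_{ij}=X_jX_i\phi.$$

Write $M(x^*)=S+\beta J$, where $S$ is symmetric, $J$ is rotation by a right angle, and $\beta\ne0$.

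*Case 1: $e^{\mathsf T}Se<0$ for some unit vector $e$.* Choose the sign of $e$ so that $g\cdot e\le0$ initially, and hold $u=e$. Then $\ddot\phi=e^{\mathsf T}Me\le-\mu$ near $x^*$, for some $\mu>0$. Hence $\dot\phi\le-\mu t$.

*Case 2: $S$ is positive semidefinite.* Then $\det M(x^*)=\det S+\beta^2>0$ and $\operatorname{tr}(M(x^*)J)=-2\beta$. For a suitable sign and a small $\alpha\in(0,1)$, put $G=\pm J-\alpha I$ so that $M(x^*)G$ has positive trace and determinant.

Lyapunov's theorem gives a positive definite $P$ for which $PMG+(MG)^{\mathsf T}P$ is uniformly positive definite near $x^*$. If $g\ne0$ initially, use $u=Gg/(2|g|)$. Then $\sqrt{g^{\mathsf T}Pg}$ grows at a rate bounded below by a positive constant. Thus $g$ stays nonzero, and for some $\mu>0$,

$$\dot\phi=-\alpha|g|/2\le-\mu t.$$

If $g=0$ initially, approximate the initial state by states with $g\ne0$. These exist because $M$ is invertible. Along a subsequence, the trajectories converge uniformly and the inputs converge weak-$*$ in $L^\infty$. The limit solves (1), is monotone, and has the same guaranteed decrease.

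**(ii) implies (i).** Suppose that $D^1(0)\ne\mathbb R^n$. Lemma 3 applies with $j=2$, because $D^0$ has constant rank. Use Proposition 3 with $k=p=2$ and $\varepsilon=0$.

Here $v(\eta)=\eta$, so each doubling of $H$ at small levels takes time at least $c_2$. Growing from zero requires infinitely many doublings, so $H\equiv0$. Every trajectory from $0$ with $\psi\le0$ therefore has $\psi\equiv0$. The regular index $\phi=\psi+\bar h$, with $\bar\phi=\bar h$, violates (ii). ∎

## 8 Examples

### 8.1 A Tractor with Trailers

Consider a unicycle towing $q$ trailers with unit links hitched at the axles. Let $y\in\mathbb R^2$ and $\theta_0$ be the position and heading of the last trailer, and let $\theta_q$ be the heading of the tractor. Put

$$f_0=\cos\theta_0\,\partial_{y_1}+\sin\theta_0\,\partial_{y_2},\qquad f_i=\cos(\theta_i-\theta_{i-1})f_{i-1}+\sin(\theta_i-\theta_{i-1})\,\partial_{\theta_{i-1}}.$$

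The input fields are $\partial_{\theta_q}$ and $f_q$. At every configuration, $f_i$ and $[\partial_{\theta_i},f_i]$ span the same plane as $f_{i-1}$ and $\partial_{\theta_{i-1}}$. Induction gives the well-known Goursat flag

$$D^j=\operatorname{span}\{\partial_{\theta_q},\dots,\partial_{\theta_{q-j}},f_{q-j}\}\quad(j\le q),\qquad D^{q+1}=\mathbb R^{q+3}.$$

The robot is therefore regular of depth $q+1$, even where links meet at right angles. Its degree of nonholonomy, in contrast, reaches the Fibonacci number $F_{q+3}$ [21].

With a fixed positive sampling time, the ball–box bound is $O(\varepsilon^{-F_{q+3}})$ steps. Theorem 3 gives $O(\varepsilon^{-(q+2)})$ steps for every $C^2$ path. This order is necessary whenever the last trailer slides sideways somewhere along the path. For five trailers the exponent falls from $21$ to $7$, and for ten it falls from $233$ to $12$.

### 8.2 An Open Trap for a Car

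Monotone convergence can fail on an open set of initial states. Consider the kinematic car in chained form,

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1,\qquad\dot x_4=x_3u_1.$$

Define

$$\phi=2x_4-2x_1x_3+x_1^2x_2+x_1^2+x_2^2,\qquad F=2+\exp(x_2)\,(x_1^2+2x_2-2).$$

The index $\phi$ has no critical points. Direct differentiation gives

$$\dot\phi=2x_1u_1+(x_1^2+2x_2)u_2,\qquad\dot F=\exp(x_2)\,\dot\phi.$$

Also $F\ge2+2\exp(x_2)(x_2-1)\ge0$, and $F<1/2$ implies $x_2>-1$.

Suppose that $F(x(0))<1/2$ and that $\phi$ never increases. Then $F$ never increases either, so $x_2>-1$ throughout. The total decrease of $\phi$ is therefore at most $3F(x(0))$. No monotone trajectory from the nonempty open set $\{F<1/2,\ \phi>3F\}$ ever reaches $\{\phi\le0\}$.

## 9 Conclusion and Future Work

For reversible driftless robots, one black-box safeguard handles singular states, sampling, inertia, small disturbances, and many constraints with a common direction of retreat. For regular robots, its margin and recovery time have the optimal worst-case order, which is set by bracket depth. Beyond depth one, a safeguard for arbitrary indices must sometimes let the index rise.

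Three problems remain. First, our lower bounds need constant rank, so the upper bounds may not be sharp where the derived flag drops rank. Second, the maneuvers must be reversible. This excludes legged robots, systems with large drift, and the forward-only model analyzed in [3]. Third, our constants grow quickly with $k$, and we have not tested the safeguard experimentally.

## References

[1] C. Liu and M. Tomizuka. Control in a safe set: Addressing safety in human-robot interactions. *ASME DSCC*, 2014.

[2] A. D. Ames, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs with application to adaptive cruise control. *IEEE CDC*, 2014.

[3] W. Zhao, F. Li and C. Liu. Implicit safe set algorithm for provably safe reinforcement learning. arXiv:2405.02754.

[4] C. K. Sah, B. Banday and J. Keshavan. Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles. arXiv:2609.37126.

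[5] A. Kashiri and Y. Yazıcıoğlu. SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance. arXiv:2610.08332.

[6] L. Knoedler, Y. Liu, S. Han, Y. Dong and J. Tumova. Sim2CBF: From forward simulations to implicit control barrier function safety filtering without model derivatives. arXiv:2611.22954.

[7] D. D. Oh, D. P. Nguyen, G. Yuan, Q. Li, J. F. Fisac and H. Hu. Winning a won game: Strict reach-avoid-stay control barrier functions for high-dimensional black-box systems. arXiv:2609.19449.

[8] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.* 24, 1986.

[9] G. Colombo, N. T. Khalil and F. Rampazzo. State constraints, higher order inward pointing conditions, and neighboring feasible trajectories. *SIAM J. Control Optim.* 60, 2022.

[10] M. Motta and F. Rampazzo. Lyapunov-like functions involving Lie brackets. arXiv:1608.02712.

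[11] Z. M. Balogh and R. Monti. Accessible domains in the Heisenberg group. *Proc. Amer. Math. Soc.* 132, 2004.

[12] R. Monti and D. Morbidelli. Regular domains in homogeneous groups. *Trans. Amer. Math. Soc.* 357, 2005.

[13] J.-P. Laumond, P. E. Jacobs, M. Taïx and R. M. Murray. A motion planner for nonholonomic mobile robots. *IEEE Trans. Robot. Autom.* 10, 1994.

[14] A. Bellaïche, F. Jean and J.-J. Risler. Geometry of nonholonomic systems. In *Robot Motion Planning and Control*, Springer, 1998.

[15] W. Liu. An approximation algorithm for nonholonomic systems. *SIAM J. Control Optim.* 35, 1997.

[16] P. Morin and C. Samson. Practical stabilization of driftless systems on Lie groups: The transverse function approach. *IEEE Trans. Automat. Control* 48, 2003.

[17] F. Jean. Entropy and complexity of a path in sub-Riemannian geometry. *ESAIM Control Optim. Calc. Var.* 9, 2003.

[18] J.-P. Gauthier and V. Zakalyukin. On the motion planning problem, complexity, entropy, and nonholonomic interpolation. *J. Dyn. Control Syst.* 12, 2006.

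[19] C. M. Dawson and M. A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Inf. Comput.* 6, 2006.

[20] T. Bloom and I. Graham. A geometric characterization of points of type $m$ on real submanifolds of $\mathbb C^n$. *J. Differential Geom.* 12, 1977.

[21] F. Jean. The car with $n$ trailers: Characterization of the singular configurations. *ESAIM Control Optim. Calc. Var.* 1, 1996.
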